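# Clustering Points in the Plane to Minimize the Sum of Diameters: An Exact Algorithm with a Triply Logarithmic Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of partitioning $n$ points in the Euclidean plane into at most $k$ clusters of minimum total diameter, where $k$ is part of the input. Doddi, Marathe, Ravi, Taylor and Widmayer asked for its complexity in 2000. We give a deterministic exact algorithm that runs in time $n^{O(\log\log\log\Delta)}$ on a real RAM, where $\Delta$ is the ratio of the largest to the smallest interpoint distance. For rational inputs of $N$ bits, this is $N^{O(\log\log N)}$. A Turing machine attains additive error $2^{-\beta}$ in time $N^{O(\log\log N)}\beta^{O(1)}$. The version with distances rounded up to integers is therefore not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. If the diameters are raised to any fixed power between 0 and 1, the real RAM running time becomes polynomial in $n$ and $\log\log\Delta$. We do not obtain polynomial time for the sum of diameters itself.

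**CR Classification:** F.2.2, G.2.2

**Key words:** clustering, sum of diameters, exact algorithms, bodies of constant width, dynamic programming

## 1. Introduction

### 1.1 Motivation

Minimizing the largest diameter of a cluster tends to cut natural groups into pieces of similar size. The sum of diameters is a classical alternative that allows large and small clusters to coexist [14], [17]. Its approximability in general metrics is now understood: a factor $2+\epsilon$ is achievable in randomized polynomial time [13], and a factor $2-\epsilon$ is NP-hard [8].

Much less is known about exact solutions in the plane. The sum of *radii* can be minimized there in polynomial time, given the ability to compare costs [11]. That algorithm starts from a polynomial list of candidate disks. For diameters there is no evident list, since a planar set can have exponentially many maximal subsets of a given diameter. Moreover, the decision to include a point on one side of a cluster affects points on the opposite side.

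### 1.2 Problem Formulation and Previous Work

We write $|pq|$ for Euclidean distance and $\mathrm{DIA}(E)$ for the diameter of a set $E$, with $\mathrm{DIA}(\emptyset)=0$.

**Planar Clustering to Minimize Sum of Diameters (PLANAR-CMSD)**

*Instance:* A set $P$ of $n\ge2$ distinct points in the plane and a positive integer $k\le n$.

*Requirement:* Partition $P$ into at most $k$ clusters of minimum total diameter.

The **spread** $\Delta$ is $\mathrm{DIA}(P)$ divided by the smallest interpoint distance. Iterated logarithms are taken to be at least 1. Our real RAM performs arithmetic, square roots and comparisons at unit cost.

Capoyleas, Rote and Woeginger [5] solve PLANAR-CMSD in time $n^{O(k)}$, and Hershberger [15] solves the case $k=2$ in near-linear time. Doddi et al. [8] left the case of variable $k$ open. Behsaz and Salavatipour [4] gave a polynomial time approximation scheme for it. For general metrics, exact algorithms have improved from $n^{O(k^2)}$ [4] to $n^{O(k)}$ [2] and $n^{k+O(1)}$ [12].

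### 1.3 Summary of Results

We allow a cluster $E$ to cost $c(\mathrm{DIA}(E))$, where $c:[0,\infty)\to[0,\infty)$ is nondecreasing and satisfies $c(x+y)\le c(x)+c(y)$. We call such a function **admissible**, and assume that the real RAM evaluates it at unit cost. PLANAR-CMSD is the case $c(x)=x$.

(1) For every admissible $c$ and every $k$, an optimal clustering can be found in time $n^{O(\log\log\log\Delta)}$ on a real RAM (Theorem 1).

(2) For rational inputs of $N$ bits, a Turing machine solves PLANAR-CMSD to additive error $2^{-\beta}$ in time $N^{O(\log\log N)}\beta^{O(1)}$. It solves the version with distances rounded up to integers exactly in time $N^{O(\log\log N)}$ (Corollary 1).

(3) For $c(x)=x^\kappa$ with fixed $0<\kappa<1$, the real RAM time is $(n\log\log\Delta)^{O(1)}$ (Theorem 2).

The three logarithms have separate sources. There are $O(\log\Delta)$ distance scales, and a cut through the neighborhood of a cluster may meet a constant number of other clusters at each scale. Near a suitable pair of opposite boundary points, a cut can pass from scale $z$ to scale $z^2$ in one step. This leaves $O(\log\log\Delta)$ steps. Finally, we show that the expected number of clusters met in all remaining steps can be halved at constant cost.

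### 1.4 Other Related Work

Charikar and Panigrahy [6] gave the first constant factor approximation for general metrics and variable $k$. Parameterized approximation schemes appear in [2], [12].

We use several earlier ideas. Lemma 1 is a form of the merging argument of [8]. Dynamic programming over rectangles whose sides meet few optimal clusters is due to Gibson et al. [11], and Lemma 7 adapts it. Finding a separating line through a gap in a projection, as in Lemma 4, occurs in [1], [10], [12]. The fact that half of a lens has bounded diameter underlies the clique algorithm for unit disk graphs [7].

### 1.5 Organization

Section 2 contains preliminaries. Section 3 presents the algorithm and derives its correctness from two propositions, which are proved in Sections 4 and 5. Section 6 treats powers of the diameter, and Section 7 concludes.

## 2. Preliminaries

We write $E^{+h}$ for the set of points of the plane within distance $h$ of $E$. The *hull* of a set is its convex hull. A set $R$ **splits** $E$ if $E$ has points both inside and outside $R$.

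### 2.1 A Merging Lemma

Order the subsets of $P$ by diameter, breaking ties lexicographically. Of two families of subsets, the **better** one is the one of smaller total cost. If the costs agree, it is the one with fewer sets. If the sizes also agree, it is the one containing the first set of their symmetric difference. This total order is preserved when the same new sets are added to both families.

Let $\mathcal C^*$ be the best partition of $P$ into at most $k$ sets. In the analysis, *cluster* always means a member of $\mathcal C^*$.

LEMMA 1. *Let $\mathcal F$ consist of at least two clusters, with union $U$. Then*
$$\sum_{E\in\mathcal F}c(\mathrm{DIA}(E))<c(\mathrm{DIA}(U))\quad\text{and}\quad\sum_{E\in\mathcal F}\mathrm{DIA}(E)<\mathrm{DIA}(U).$$

PROOF. If the first inequality failed, replacing $\mathcal F$ by $U$ would give a better partition. Since $c$ is admissible, failure of the second implies failure of the first. □

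In particular, $\mathrm{DIA}(U)$ is attained by points of two different clusters.

LEMMA 2. *Let $K$ be a cluster, and let $\hat K\supseteq K$ be a compact set of the same diameter.*

*(1) If the hulls of some clusters all meet a set of diameter $D$, then all but at most two of these clusters have total diameter at most $D$.*

*(2) $\hat K$ meets the hull of no cluster other than $K$. Every other cluster contained in $K^{+h}$ has diameter less than $h$.*

*(3) Let $\mathcal F$ be a family of clusters other than $K$, where the hull of $F\in\mathcal F$ is within distance $t_F$ of $\hat K$. Then some $\mathcal X\subseteq\mathcal F$ with $|\mathcal X|\le2$ satisfies*
$$\sum_{F\in\mathcal F\setminus\mathcal X}\mathrm{DIA}(F)\le\sum_{F\in\mathcal X}t_F.$$

PROOF. For (1), let the diameter of the union be attained between $F_1$ and $F_2$. It is at most $D+\mathrm{DIA}(F_1)+\mathrm{DIA}(F_2)$, and Lemma 1 applies.

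For (2), apply Lemma 1 to $K$ and the other cluster $F$. Distances between $K$ and $F$ would be at most $\mathrm{DIA}(K)+\mathrm{DIA}(F)$ in the first case, and are at most $\mathrm{DIA}(K)+h$ in the second.

For (3), take two clusters between which the diameter of the union of $\mathcal F\cup\{K\}$ is attained. Let $\mathcal X$ consist of those that differ from $K$. The diameter is at most $\mathrm{DIA}(K)+\sum_{F\in\mathcal X}(t_F+\mathrm{DIA}(F))$. Apply Lemma 1 again. □

### 2.2 Two Known Results

We use the following results.

*Sign conditions* [3, Chapter 13]. Given $r$ real polynomials of bounded degree in a bounded number of variables, all realizable sign vectors can be listed with $r^{O(1)}$ arithmetic operations and comparisons. For rational coefficients, the bit complexity is polynomial.

*Hitting sets* [16]. Given $M$, $t$ and $\delta>0$, one can construct in time polynomial in $Mt/\delta$ a subset of $\{1,\ldots,M\}^t$ that meets every product set of cardinality at least $\delta M^t$.

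### 2.3 Simple Sets

Put $z_j=2^{-2^j}$, so that $z_{j+1}=z_j^2$. Let $L$ be least with $z_L\le1/(100\Delta)$, and put
$$\lambda=\lceil\log_2L\rceil=O(\log\log\log\Delta).$$

A **staircase** is specified by points $O,A,B$, reals $\xi$ and $\tau>0$, and an index $j_0$. It consists of the points $p$ for which some $j$ with $j_0\le j<L$ satisfies both of the following conditions:

- the signed angle $\angle AOp$ lies between $0$ and $\arctan(\xi z_j)$;
- $\max(|pA|,|pB|)>(1+\tau z_{j+1})|AB|$.

An angular range "between" two values includes the smaller value and excludes the larger.

Treat $|AB|$ as an additional variable. For each $j_0$, the intersection of a staircase with $P$ is then determined by the signs of $O(nL)$ polynomials of bounded degree in a bounded number of variables. We can therefore list $(nL)^{O(1)}$ sets that include all these intersections. The same holds for disks and half-planes, with $n^{O(1)}$ sets.

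Let $\mathcal L$ be a list of $n^{O(1)}$ subsets of $P$. The *basic sets* are disks, half-planes, staircases and members of $\mathcal L$. A subset of $S\subseteq P$ is **$m$-simple** if it is the intersection of $S$ with a Boolean formula having at most $m$ occurrences of basic sets, at most eight of them staircases. All binary Boolean operations are allowed. The $m$-simple subsets can be listed in time $n^{O(m)}L^{O(1)}$.

## 3. An Exact Algorithm for PLANAR-CMSD

### 3.1 Algorithm Overview

The algorithm builds a list $\mathcal L$ of polynomial size that eventually contains every cluster. It discovers the clusters in order of increasing diameter. To find a cluster $K$, it takes a set $S$ consisting of $K$ and some much smaller clusters. It then removes listed sets from $S$, as cheaply as possible, until the remainder has diameter at most $\mathrm{DIA}(K)$.

The sets $S$ come from the following proposition. The family $\mathcal T$ does not depend on $\mathcal L$, which keeps the list small.

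PROPOSITION 1. *In polynomial time, one can construct a family $\mathcal T$ of subsets of $P$ with the following property. For every cluster $K$ of diameter $d>0$, some $S\in\mathcal T$ is a union of clusters and satisfies $K\subseteq S\subseteq K^{+d/32}$.*

We call the other clusters in this set $S$ the **satellites** of $K$. By Lemma 2(2), they have diameter less than $d/32$.

Fix $S$, $d$ and $\mathcal L$, and let $m$ be a sufficiently large constant multiple of $\lambda$. For $m$-simple sets $Y,Z\subseteq S$, the families **derivable for $(Y,Z)$** are defined by three rules.

(R1) If $Y\subseteq Z$ and $\mathrm{DIA}(Y)\le d$, the empty family is derivable.

(R2) If $Y\in\mathcal L$, the family $\{Y\}$ is derivable.

(R3) Suppose that $Y$ is the disjoint union of nonempty sets $Y_1,Y_2$, that $Z_1\cup Z_2\subseteq Z$, and that $|pq|\le d$ for all $p\in Z_1$ and $q\in Z_2$. If $\mathcal F_i$ is derivable for $(Y_i,Z_i)$, then $\mathcal F_1\cup\mathcal F_2$ is derivable for $(Y,Z)$.

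Induction on the rules gives the following.

OBSERVATION 1. A family derivable for $(Y,Z)$ consists of disjoint members of $\mathcal L$ contained in $Y$. The rest of $Y$ lies in $Z$ and has diameter at most $d$. The family remains derivable when $Z$ is enlarged to another $m$-simple set. □

Let $T(Y,Z,j)$ be the best derivable family with exactly $j$ sets, if one exists. Dynamic programming in order of increasing $|Y|$ computes this table in time $n^{O(m)}L^{O(1)}$.

> **EXACT-CMSD** $(P,k)$
>
> (1) Construct $\mathcal T$. Let $\mathcal L$ consist of all singletons.
>
> (2) **repeat** $n$ times:
>
> - (a) For each $S\in\mathcal T$ and each interpoint distance $d$, compute the table $T$.
> - (b) For each resulting entry $T(S,S,j)$, add the uncovered part of $S$ to $\mathcal L$ if it is nonempty.
>
> (3) Compute the table for $S=P$ and $d=0$.
>
> (4) **return** the best of the families $T(P,\emptyset,j)$ with $j\le k$.

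### 3.2 Correctness of the Algorithm

Our main structural result is that simple sets suffice.

PROPOSITION 2.

*(1) Let $K$, $d$ and $S$ be as in Proposition 1. If all satellites belong to $\mathcal L$, then the family of satellites is derivable for $(S,S)$.*

*(2) If $\mathcal C^*\subseteq\mathcal L$, then $\mathcal C^*$ is derivable for $(P,\emptyset)$ in Step 3.*

THEOREM 1. *For every admissible cost function, EXACT-CMSD finds an optimal partition of a planar point set into at most $k$ clusters in time $n^{O(\log\log\log\Delta)}$ on a real RAM.*

PROOF. Each round adds at most $n^3|\mathcal T|+n^2|\mathcal T|$ sets, so $\mathcal L$ always has polynomial size. The running time is $n^{O(\lambda)}L^{O(1)}=n^{O(\lambda)}$.

We claim that a cluster $K$ of diameter $d>0$ is added in any round that starts with all clusters of smaller diameter in $\mathcal L$. Take $S$ from Proposition 1, let $\mathcal E$ be the family of satellites, and put $\mathcal F=T(S,S,|\mathcal E|)$. By Proposition 2(1), $\mathcal F$ exists and is at least as good as $\mathcal E$.

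Suppose $\mathcal F\ne\mathcal E$. In $\mathcal C^*$, replace $\mathcal E\cup\{K\}$ by $\mathcal F$ and the uncovered part of $S$, if nonempty. By Observation 1, neither the cost nor the number of sets increases. If neither decreases, then $\mathcal F$ and $\mathcal E$ have equal cost, so the first set $F$ of their symmetric difference belongs to $\mathcal F$. It precedes every member of the nonempty family $\mathcal E\setminus\mathcal F$, and hence also precedes $K$. The new partition is thus better than $\mathcal C^*$, a contradiction. Therefore $\mathcal F=\mathcal E$, and $K$ is added.

After Step 2 we have $\mathcal C^*\subseteq\mathcal L$. Every family considered in Step 4 is a partition of $P$, and Proposition 2(2) shows that the best one is $\mathcal C^*$. □

### 3.3 Additional Observations Concerning the Algorithm

COROLLARY 1. *For rational instances of $N$ bits and any integer $\beta\ge1$, a Turing machine solves PLANAR-CMSD to additive error $2^{-\beta}$ in time $N^{O(\log\log N)}\beta^{O(1)}$. With distances rounded up to integers, the problem is solvable exactly in time $N^{O(\log\log N)}$, and so is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*

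PROOF. Here $\Delta=2^{O(N)}$. The function $c(x)=\eta\lceil x/\eta\rceil$ is admissible. Use $\eta=2^{-\beta}/n$ for the first claim and $\eta=1$ for the second. Costs are then integer multiples of $\eta$. Every other numerical test involves algebraic numbers of bounded degree and polynomial bit length. □

## 4. Isolating a Cluster

This section proves Proposition 1. We surround $K$ by a set that splits at most two clusters, and then repair these splits.

### 4.1 Collars

Let $E$ be a cluster of diameter $s>0$, and let $0<h\le s/64$. A **collar** of width $h$ is a set $R$ with $E\subseteq R\subseteq E^{+h}$.

LEMMA 3. *Round the points of $E$ to a square grid of spacing $g\le h/200$, obtaining $Q$. For $\rho\in[g,h-g]$, the set $Q^{+\rho}$ is a collar of width $h$. The integral over this range of the number of clusters it splits is at most $2h$.*

PROOF. The distances of any point to $Q$ and to $E$ differ by at most $g$, which gives the first claim. A cluster $F$ at distance $t_F\le h$ from $E$ is split for a set of radii of measure at most $\min(\mathrm{DIA}(F),h-t_F)$. Sum this bound using Lemma 2(3), taking the second term for the members of $\mathcal X$. □

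In particular, the radii that split three or more clusters have measure at most $2h/3$.

LEMMA 4. *Let a collar $R$ of width $h$ meet a cluster $F\ne E$ of diameter $s'\ge h$. There is a half-plane $H\supseteq E$, disjoint from $F$, such that $R\cap H$ splits only clusters that $R$ splits.*

PROOF. Let $D=\mathrm{DIA}(E\cup F)>s+s'$. Choose coordinates so that $(0,0)\in E$ and $(D,0)\in F$. First coordinates are at most $s$ in $E$ and at least $D-s'$ in $F$.

A point of $R$ is within $s+h$ of the origin. If its first coordinate is at least $s$, it is therefore within $\sqrt{2sh+h^2}<s/5$ of $(s,0)$. This applies to the points of $F\cap R$.

Let $\mathcal G$ consist of the clusters contained in $R$ that have a point with first coordinate greater than $s$. They have diameter less than $h$, so all their points are within $s/5+h$ of $(s,0)$. These points are within $s$ of each other, within $s+s'$ of every point of $F$, and within $s+h$ of every point of $E$. Thus adding $\mathcal G$ to $E\cup F$ does not increase the diameter.

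By Lemma 1, the total diameter of $\mathcal G$ is less than $D-s-s'$. Hence some vertical line with abscissa in $(s,D-s')$ meets none of their hulls. Take $H$ to be its left side. □

### 4.2 Passing to a Smaller Cluster

Put $M=2^{26}$ and
$$h_1=\frac{s}{2000},\qquad h_2=\frac{h_1}{200M},\qquad h_*=\frac{h_2}{M}.$$
Fix an absolute constant $\gamma\in(0,1/2]$ with $(h_*/s)^\gamma\ge1/2$. For a cluster $F$, let $U(F)=F^{+\mathrm{DIA}(F)/100}$ and $\nu(F)=|P\cap U(F)|$.

Call $E$ **easy** if it has a collar of width $s/64$ that splits at most one cluster and is a union of at most $C$ disks, possibly intersected with a half-plane. Here $C$ is an absolute constant bounding $|Q|$ in Lemma 3 whenever $g\ge h_*/400$.

LEMMA 5. *Suppose $E$ is not easy. Round it to a grid of spacing $g\in[h_2/400,h_2/200]$, obtaining $Q$. Then there is a cluster $F\subseteq E^{+s/64}$, of diameter $s'\in(0,s/200]$, with the following properties.*

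*(1) $\nu(F)\le\nu(E)(s'/s)^\gamma$.*

*(2) For a set of radii $\rho\le h_1$ of measure at least $s'/25$, the set $Q^{+\rho}$ is a collar of width $s/64$ that splits exactly two clusters, one of them $F$.*

PROOF. Let $F\ne E$ be a cluster at distance $t\le h_1$ from $E$, of diameter $s'\ge h_*$. We first show that
$$s'<10t.\tag{1}$$
Otherwise, put $h=\min(s',s/64)$, so that $t\le h/10$. Apply Lemma 3 with grid spacing $h/200$. The collars meet $F$ for a range of radii of length at least $0.89h$, and none contains $F$. One of them therefore splits $F$ and at most one other cluster. Lemma 4 then shows that $E$ is easy, a contradiction.

Let $h\in\{h_1,h_2\}$. If $t\le h$ and $s'\ge h/M$, then (1) places $U(F)$ at distances between $0.09h/M$ and $12h$ from $E$. The two zones obtained for $h_1$ and $h_2$ are disjoint subsets of $U(E)$. Choose $h$ so that its zone has at most $\nu(E)/2$ input points. By the choice of $\gamma$, all clusters with $t\le h$ and $s'\ge h/M$ have property (1).

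Next consider clusters with $t\le h$ and $2^{-j-1}h<s'\le2^{-j}h$, where $j\ge26$. Their sets $U(F)$ lie in $U(E)$. By Lemma 1, any point belongs to at most four of them. A cluster in this class that violates property (1) has
$$\nu(F)>\tfrac12\nu(E)\,2^{-(j+1)/2}.$$
There are at most $8\cdot2^{(j+1)/2}$ such clusters. Summed over $j\ge26$, their diameters total less than $h/100$.

Since $E$ is not easy, every radius in $[g,h-g]$ splits at least two clusters. By Lemma 3, exactly two are split on a set of measure at least $h-6g\ge0.97h$. On a set of measure at least $0.9h$, both have property (1).

By (1), every other cluster within distance $h$ of $E$ has diameter less than $10h$. By Lemma 2(3), their total diameter is at most $22h$. Averaging gives a cluster with property (1) that is split on a part of this set of measure at least $0.9s'/22\ge s'/25$, with $s'>0$. It lies in $E^{+11h}\subseteq E^{+s/64}$. □

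### 4.3 Proof of Proposition 1

Apply Lemma 3 to $K$ with $h=d/100$ and $g=h/200$, obtaining a collar that splits at most two clusters. Use Lemma 4 to remove those of diameter at least $h$. The resulting set $S$ is defined by a bounded number of disks and half-planes. It splits at most two clusters, both of diameter less than $h$.

*Repairing a split.* Let $E_1$ be a split cluster. Apply Lemma 5 repeatedly to obtain $E_1,E_2,\ldots$, of diameters $s_1,s_2,\ldots$, stopping at an easy cluster $E_r$. Use grids anchored at a fixed point of $E_1$, with spacings $g_i=s_12^{-e_i}$ for integers $e_i$. We have
$$1\le\nu(E_i)\le n(s_i/s_1)^\gamma,\qquad s_{i+1}\le s_i/200.$$
Hence $r=O(\log n)$ and $s_r\ge s_1n^{-1/\gamma}$.

For $i<r$, let $R_i=Q_i^{+\rho_i}$ be any collar supplied by Lemma 5(2). Let $R_r$ witness that $E_r$ is easy. Apart from $E_{i+1}$, the collar $R_i$ splits at most one cluster $G$. For $i=1,\ldots,r$, replace $S$ by $S\cup R_i$ if $G$ exists and lies in $S$, and by $S\setminus R_i$ otherwise.

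After step $i$, the cluster $E_i$ is not split, and only $E_{i+1}$ can have become newly split. The whole sequence therefore removes one split and creates none. Repeat it for the second split cluster, if necessary.

The cluster $K$ is never split and is contained in no $R_i$, so it stays in $S$. All collars lie in $K^{+3h}\subseteq K^{+d/32}$. Thus $S\cap P$ has the required properties.

*Enumerating the results.* The initial set, the last collar, the anchor and $s_1$ have polynomially many possibilities, where sets are identified with their intersections with $P$. The integers $e_i$ increase strictly and are $O(\log n)$. Each $Q_{i+1}$ has a bounded number of points, all within $O(g_i)$ of $Q_i$. It therefore has $2^{O(e_{i+1}-e_i)}$ possibilities. Altogether, the grids, the sets $Q_i$ and the set operations have $2^{O(\log n)}$ possibilities.

It remains to choose the radii. Write $\rho_i=C'g_iv_i$ with $v_i\in[0,1]$ and $C'$ a sufficiently large constant. The allowed values of $v_i$ form a union of $O(n)$ intervals of total length $\Omega(s_{i+1}/s_i)$. The product of these sets has volume $n^{-O(1)}$. A sufficiently fine grid of polynomially many values retains at least half the density of each factor. The hitting set of Section 2.2 then gives polynomially many vectors of radii, one of which is allowed.

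Let $\mathcal T$ contain the results of all these choices, for up to two repair sequences. □

## 5. Decomposing the Neighborhood of a Cluster

We now prove Proposition 2. For part (1), let $\mathcal E$ be the family of satellites. For part (2), put $S=P$, $K=\emptyset$ and $\mathcal E=\mathcal C^*$.

### 5.1 Tame Regions

A region $R$ is **tame** if $R\cap S$ is $O(\lambda)$-simple and $R$ splits $O(\lambda)$ members of $\mathcal E$. The implied constants will be absolute for all regions we construct.

Let $\mathcal E(R)$ consist of the members of $\mathcal E$ contained in $R$. Let $Y(R)$ be their union together with $K\cap R$. For tame $R$, the set $Y(R)$ is $O(\lambda)$-simple, because it arises from $R\cap S$ by deleting the split members of $\mathcal E$. Call $(R,Z)$ **solved** if $\mathcal E(R)$ is derivable for $(Y(R),Z)$.

LEMMA 6. *Let a tame region $R$ be the disjoint union of tame regions $R_1,R_2$. If $(R_1,Z_1)$ and $(R_2,Z_2)$ are solved, and $Z_1,Z_2,Z$ are as in (R3), then $(R,Z)$ is solved.*

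PROOF. Combine the two derivations by (R3), omitting an empty part. The missing members of $\mathcal E(R)$ are split by $R_1$, so there are $O(\lambda)$ of them. Add each such $E$ using (R2) for $(E,\emptyset)$ and then (R3). Every intermediate set is $Y(R)$ minus $O(\lambda)$ members of $\mathcal L$. □

LEMMA 7. *If $R$ is tame and disjoint from $K$, then $(R,\emptyset)$ is solved.*

PROOF. Start with a square containing $P$ in its interior. Recursively cut each rectangle perpendicular to its longer side, within the middle third and avoiding input points. By Lemma 2(1), a random such cut meets at most $2+3\sqrt2$ hulls in expectation. Choose a cut that meets at most this many.

Each side of a rectangle is part of a cut or of the original boundary. Hence the intersection of $R$ with any of these rectangles is tame. Once a rectangle has at most one input point, (R1) or (R2) applies. Use Lemma 6 along the recursion. □

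Taking $R$ to be the plane proves Proposition 2(2). For the rest of the section we consider part (1), scaled so that $d=1$. Distinct input points are then at distance at least $1/\Delta$.

### 5.2 Coordinates, Lids and Lenses

We use standard facts about bodies of constant width [9]. The set $K$ lies in a convex body $\hat K$ of constant width 1. This body is strictly convex and has inradius greater than $1/3$.

Let $u(\theta)=(\cos\theta,\sin\theta)$, and let $A(\theta)$ be the extreme point of $\hat K$ in this direction. Then $A$ is continuous and $A(\theta+\pi)=A(\theta)-u(\theta)$. For an interval $I$, let $a(I)$ be the length of the arc $A(I)$, and put $b(I)=a(I+\pi)$. We have $dA=u'(\theta)\,da$ and
$$a(I)+b(I)=|I|.\tag{2}$$

Choose $O\notin P$ so that the disk of radius $1/3$ about $O$ lies in $\hat K$. Then $\hat K$ lies within distance $2/3$ of $O$. Let $x(p)$ be the polar angle of $p$ about $O$. Let $y(p)$ be the length of the part of the segment $Op$ outside $\hat K$. Then
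$$\mathrm{dist}(p,\hat K)\le y(p)\le2\,\mathrm{dist}(p,\hat K).$$
In particular, $y\le1/16$ on $S$. By Lemma 2(2), $y>0$ on the hull of every satellite. The hull of a satellite $E$ occupies an angular range of length at most $3\,\mathrm{DIA}(E)$.

Write $X(\theta)=x(A(\theta))$, taken as a continuous nondecreasing real function. The two disks about $O$ give $a(I)\le2|X(I)|$. A point $p$ is **over** $I$ if $x(p)\in X(I)\cup X(I+\pi)$ modulo $2\pi$.

*Low satellites.* A satellite **crosses** a set if it is not a singleton and its hull meets the set. It is **$h$-low** if it crosses $\{y\le16h\}$. Put $\mu_h(E)=\min(1,\mathrm{DIA}(E)/h)$. By Lemma 2(3), all but two $h$-low satellites have total diameter at most $32h$. Therefore
$$\sum_{E\ h\text{-low}}\mu_h(E)\le34.\tag{3}$$
Since $32z_L<1/\Delta$, at most two satellites are $h$-low when $h\le z_L$.

*Small intervals.* From now on, $0<h\le1/16$. A closed interval is **$h$-small** if $a(I)b(I)\le h$. Such an interval has length less than $\pi$, since both arcs of a half-turn have length at least 1.

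Let $N_h(I)$ be the least number of $h$-small intervals covering $I$. Halving $a$ shows that $N_{h/2}(I)\le2N_h(I)$. Repeatedly taking a longest $h$-small initial interval divides $I$ into $N_h(I)$ **pieces**. All pieces except possibly the last have $ab=h$. If $a(J)b(J)=h$, then $a(J),b(J)\ge h/\pi$, and so
$$|X(J)|\ge h/7,\qquad|X(J+\pi)|\ge h/7.\tag{4}$$

*Lids.* Suppose $I$ is covered by $h$-small intervals, each containing a member of a finite set $\Theta$. An **$h$-lid over $I$** is the intersection of the disks of radius $1+\tau h$ centered at $A(\theta)$ and $A(\theta+\pi)$ for $\theta\in\Theta$, where $\tau\in[1,2]$.

LEMMA 8. *An $h$-lid over $I$ contains every point with $y\le h$. Each of its points over $I$ has $y\le16h$. For uniformly random $\tau$, a satellite $E$ crosses its boundary with probability at most $\mu_h(E)$.*

PROOF. The first claim holds because $\hat K$ has diameter 1. The third holds because the largest distance to a center is a 1-Lipschitz function.

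For the second, assume by symmetry that $p$ lies beyond $A(\theta)$ on the ray from $O$. Let $J$ be an $h$-small interval containing $\theta$ and some $\theta_0\in\Theta$. Put $\psi(q)=|q-A(\theta_0+\pi)|-1$.

Project $A(\theta)-A(\theta_0+\pi)$ onto $u(\theta_0)$ and onto $u(\theta)$. The two projections are at least $1-a(J)|J|$ and $1-b(J)|J|$, respectively. By (2),
$$\psi(A(\theta))\ge-\min(a(J),b(J))\,|J|\ge-2h.$$
The function $\psi$ is convex, $\psi(O)\le-1/3$, and $|OA(\theta)|\le2/3$. Its slope along the ray beyond $A(\theta)$ is therefore at least $1/4$. Thus $2h\ge\psi(p)\ge y(p)/4-2h$. □

By (3), we can choose $\tau$ so that at most 34 of the $h$-low satellites cross the boundary. Call such a lid **good**.

*Lenses.* Let $V(\theta)$ be the intersection of the unit disks about $A(\theta)$ and $A(\theta+\pi)$. It contains $\hat K$. For $I=[\theta_1,\theta_2]$ of length at most $\pi$, put
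$$Z(I)=\{p\in S\cap V(\theta_1)\cap V(\theta_2):p\text{ is over }I\}.$$
This set is $O(1)$-simple and contains all points of $K$ over $I$.

LEMMA 9. *Let $I$ be divided into $I_1=[\theta_1,\theta]$ and $I_2=[\theta,\theta_2]$. Then $Z(I_1)\cup Z(I_2)\subseteq Z(I)$, and $|pq|\le1$ for all $p\in Z(I_1)$ and $q\in Z(I_2)$.*

PROOF. We first prove the following statement.

(∗) If $p,q\in(S\cup\hat K)\cap V(t)$ have polar angles in $X([t,t+\pi])$, then $|pq|\le1$.

If $p\in\hat K$, let $p'$ be the boundary point on its ray from $O$. Otherwise let $p'=p$. Define $q'$ in the same way.

Consider the line through $A(t)$ and $A(t+\pi)$. Its intersection with $V(t)$ is a chord of $\hat K$. After leaving $\hat K$, a ray from $O$ cannot cross this line inside $V(t)$. A ray through an endpoint of the chord leaves $V(t)$ at that endpoint. Hence $p'$ and $q'$ lie in the same closed half of the lens. That half lies in a Reuleaux triangle of width 1, so $|p'q'|\le1$. Also $|Op'|,|Oq'|\le1$. Since $p$ and $q$ lie in the triangle $Op'q'$, statement (∗) follows.

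Now let $p\in Z([t_1,t_2])$ and $t\in[t_2,t_1+\pi]$. Assume by symmetry that $x(p)\in X([t_1,t_2])$. Applying (∗) to the half-turns $[t_1,t_1+\pi]$ and $[t_2-\pi,t_2]$ shows that $p$ is within distance 1 of $A(t)$ and $A(t-\pi)$. Thus $p\in V(t)$. This gives $Z(I_1)\subseteq V(\theta_2)$ and $Z(I_2)\subseteq V(\theta_1)$, proving the inclusion.

For the distance bound, assume $x(p)\in X(I_1)$. If $x(q)\in X(I_2)$, apply (∗) to $[\theta_1,\theta_1+\pi]$. Otherwise apply it to $[\theta-\pi,\theta]$. □

### 5.3 Walls

Lemma 9 lets us divide $K$ at any pair of opposite boundary points. We must extend this division through the satellites on both sides. Straight rays may split too many satellites, so we let the cut move sideways as it descends.

Put $q=46$. A **wall** consists of:

- nested intervals $J_0\supseteq\cdots\supseteq J_r=\{\theta^*\}$;
- heights $h_0\ge\cdots\ge h_r>0$;
- angles $\alpha_i,\beta_i\in J_i$;
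- for $i\ge1$, an $h_i$-lid $\Lambda_i$ over $J_{i-1}$, where $N_{h_i}(J_{i-1})\le2q$.

We call $J_0$ its **window** and $\theta^*$ its **foot**. For a point $p$, let $i$ be the largest index with $p\in\Lambda_1\cap\cdots\cap\Lambda_i$, taking $i=0$ if $p\notin\Lambda_1$. The two **thresholds** of $p$ are
$$w(p)=X(\alpha_i),\qquad\bar w(p)=X(\beta_i+\pi).$$
On $\hat K$ they equal $X(\theta^*)$ and $X(\theta^*+\pi)$.

The two **offset sets** record the deviation from straight rays. The first consists of the points $p$ with $x(p)$ between $X(\theta^*)$ and $w(p)$ modulo $2\pi$. The second is defined using $X(\theta^*+\pi)$ and $\bar w(p)$.

The **risers** of stage $i$ are the parts with $y\le16h_i$ of the rays at angles $X(\alpha_i)$ and $X(\beta_i+\pi)$. Its **tread**, for $i\ge1$, is the part of the boundary of $\Lambda_i$ over $J_{i-1}$. A **tail** is the wall obtained by starting at some stage $i$ and discarding $\Lambda_1,\ldots,\Lambda_i$.

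LEMMA 10. *Suppose $a(J)b(J)=h\le1/16$. There is a wall with $J_0=J$ and $h_0=h$ whose risers and treads are crossed by $O(\lambda)$ satellites in total. On $S$, each offset set of each tail is $O(\lambda)$-simple and uses at most one staircase.*

PROOF. Define
$$\mathrm{load}(J,h)=\sum_{j\le L,\ z_j<h}\ \sum_E\mu_{z_j}(E),$$
where the inner sum is over the satellites of diameter at most $h$ whose hull has a point over $J$ with $y\le16z_j$. By (3), the load is at most $34(L+1)$.

*First phase: halving the load.* We maintain $a(J_i)b(J_i)=h_i$. Choose $X(\alpha_i)$ uniformly in $X(J_i)$ and $X(\beta_i+\pi)$ uniformly in $X(J_i+\pi)$. By (4), an $h_i$-low satellite $E$ crosses a given riser with probability at most $21\mu_{h_i}(E)$. By (3), we can fix choices with $O(1)$ crossings.

If $\mathrm{load}(J_i,h_i)\le1$, go to the second phase.

Otherwise, suppose first that $N_{h'}(J_i)\le q$ for all $h'>0$. Finish the wall with any foot in $J_i$ and a good lid of height $\min(h_i,z_L)$. At most two satellites cross the last risers.

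In the remaining case, let $h_{i+1}$ be the first of $h_i/2,h_i/4,\ldots$ with $N_{h_{i+1}}(J_i)>q$. Then $N_{h_{i+1}}(J_i)\le2q$. Choose a good lid $\Lambda_{i+1}$ with at most $4q$ disks.

The first $q$ pieces of $J_i$ each have $ab=h_{i+1}$. Their $2q$ angular ranges have disjoint interiors and lengths at least $h_{i+1}/7$. The hull of a satellite of diameter at most $h_{i+1}$ meets at most 23 of these ranges. The loads of the $q$ pieces at height $h_{i+1}$ therefore sum to at most $23\,\mathrm{load}(J_i,h_i)$. Take $J_{i+1}$ to be a piece of smallest load. Since $q=46$, the load is at least halved.

The first phase thus has $O(\lambda)$ stages. Each contributes $O(1)$ crossings and $O(1)$ disks and rays.

*Second phase: descending by squaring.* Write $J,h,\alpha,\beta$ for the data of the last stage. Interchanging the two sides if necessary, assume $\beta\le\alpha$. Choose $\theta^*\in[\beta,\alpha]$ to minimize
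$$a([\beta,\theta])-b([\beta,\theta]).$$
This choice gives
$$\begin{aligned}b([\theta^*,\theta])&\le a([\theta^*,\theta])&&\text{for }\theta^*\le\theta\le\alpha,\\ a([\theta,\theta^*])&\le b([\theta,\theta^*])&&\text{for }\beta\le\theta\le\theta^*.\end{aligned}\tag{5}$$

Let $j_0$ be the largest index $j\le L$ with $z_j\ge h$. We append stages indexed by $j=j_0,\ldots,L$. Choose $\xi\in[0,1/2]$ and $\tau\in[1,2]$ uniformly.

For $j<L$, let $\alpha^{(j)}$ be the largest angle in $[\theta^*,\alpha]$, and $\beta^{(j)}$ the smallest angle in $[\beta,\theta^*]$, such that
$$X(\alpha^{(j)})-X(\theta^*)\le\arctan(\xi z_j),\qquad X(\theta^*+\pi)-X(\beta^{(j)}+\pi)\le\arctan(\xi z_j).$$
Put $\alpha^{(L)}=\beta^{(L)}=\theta^*$. Stage $j$ uses these two angles and the interval $[\beta^{(j)},\alpha^{(j)}]$.

Stage $j_0$ has height $h$ and a good lid over $J$ with two disks. Each later stage $j$ has height $z_j$ and the lid given by $\Theta=\{\theta^*\}$ and $\tau$. To verify that these are valid lids, note that $a([\theta^*,\alpha^{(j)}])\le z_j$ and $b([\beta^{(j)},\theta^*])\le z_j$. By (5), both intervals are $z_j^2$-small, and $z_j^2=z_{j+1}$.

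We count the new crossings. At most 34 satellites are $h$-low and have diameter greater than $h$; set them aside. At most two satellites cross the last risers, and at most 34 cross the first tread.

For $j<L$, a riser either lies in a riser of the first phase or makes the angle $\arctan(\xi z_j)$ with a fixed ray. This angle has density $O(1/z_j)$. A satellite $E$ therefore crosses a new riser of stage $j$ with probability $O(\mu_{z_j}(E))$. For $j=j_0$, these probabilities sum to $O(1)$ by (3), since $z_{j_0}\ge h$.

For $j>j_0$, the risers and the tread lie over $J$ and have $y\le16z_j$. By the preceding bound and Lemma 8, their expected number of crossings over all these stages is $O(\mathrm{load}(J,h))=O(1)$. Fix $\xi$ and $\tau$ so that the second phase has $O(1)$ new crossings.

*Describing the offset sets.* The lids of the stages $j>j_0$ are nested, and the angles decrease with $j$. An offset set of a tail starting in the second phase is therefore a staircase intersected with a sector. Prepending a stage replaces an offset set $D$ by $(\Lambda\cap D)\cup(\Sigma\setminus\Lambda)$, where $\Sigma$ is a sector and $\Lambda$ is a lid with $O(1)$ disks. This adds $O(1)$ basic sets to the formula, and happens $O(\lambda)$ times. □

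### 5.4 Proof of Proposition 2(1)

For a wall with $h_0\ge h$, its **$h$-tail** starts at the last stage $i$ with $h_i\ge16h$, or at stage 0 if there is none. It has three properties:

- By Lemma 8, it gives the same thresholds as the whole wall at points with $y\le16h$.
- Its window satisfies $N_h\le32q$, because either the window is a point or $h_{i+1}<16h$.
- Its window shrinks as $h$ decreases.

A **cell** consists of a height $h$, two walls from Lemma 10 of initial height at least $h$, and a lid $\Lambda$. The feet of the walls bound an interval $I$ of length at most $\pi$, and their $h$-tails have disjoint windows. The lid is a good $h$-lid with $O(1)$ disks over the union of $I$ and these windows.

Let $w,\bar w$ and $w',\bar w'$ be the thresholds of the two $h$-tails. The region of the cell is
$$R=\{p\in\Lambda:\ x(p)\in[w(p),w'(p))\cup[\bar w(p),\bar w'(p))\ \text{modulo }2\pi\}.$$
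By Lemma 8, $y\le16h$ on the closure of $R$. Also, $K\cap R\subseteq Z(I)$.

*The region is tame.* It is obtained from two sectors by taking symmetric differences with four offset sets and then intersecting with $\Lambda$. Here we use that the two arcs in its definition are disjoint for points with $y\le16h$, as the recursion below ensures. Thus $R\cap S$ is $O(\lambda)$-simple and uses at most four staircases.

A split satellite crosses the boundary of $R$. We claim that every boundary point $p\ne O$ lies on the boundary of $\Lambda$, on a riser, or on a tread. Suppose it does not, and consider either tail. Let $i$ be the last stage such that $p$ is interior to all lids of the tail up to stage $i$. Near $p$, the thresholds lie in the angular ranges of $J_i$.

If $p$ is not over $J_i$, comparisons with these thresholds are constant near $p$. If it is over $J_i$, then $y(p)\le16h_i$. Since $p$ is not on a tread, it lies outside the next lid, if there is one. The thresholds are then constant near $p$. They differ from $x(p)$ because $p$ is not on a riser. In either case, membership in $R$ is constant near $p$, a contradiction.

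Since $\Lambda$ is good, Lemma 10 now shows that $R$ splits $O(\lambda)$ satellites.

*The initial cell.* Take $h=1/16$ and an interval $J$ with $a(J)b(J)=h$, which exists by continuity. Use a wall with window $J$ and its copy shifted by $\pi$, with the two sides interchanged. Then $w'=\bar w$ and $\bar w'=w+2\pi$, so the two arcs partition the circle. A good lid with $O(1)$ disks exists because $h$ is a constant. The region contains $S$.

*The recursion.* We show that $(R,Z(I))$ is solved for every cell reached by the following three steps.

(a) Suppose $16h<y(p)$ for every satellite point $p$. Then $Y(R)=K\cap R$, and (R1) applies.

(b) Otherwise, suppose $N_h(I)>200q$. An $h$-small interval meets at most three pieces of $I$, since it cannot contain two consecutive pieces with $ab=h$. Each of the two windows therefore meets at most $96q$ pieces, at its own end of $I$. A middle piece is disjoint from both windows. Apply Lemma 10 to that piece.

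The new wall divides the cell into two cells with the same height and lid. Its thresholds lie between those of the old walls. It therefore subdivides both arcs of every point with $y\le16h$, and partitions $R$. Both new intervals have smaller $N_h$. By induction both cells are solved, and Lemmas 9 and 6 combine them.

(c) In the remaining case, replace $h$ by $h/16$. The interval $I$ and the two new windows need $O(1)$ intervals that are $(h/16)$-small. We can therefore choose a new good lid with $O(1)$ disks. Let $R'$ be the new region.

Points of $R'$ have $y\le h$, so they lie in the old lid and their thresholds are unchanged. Hence $R'\subseteq R$. Moreover, $R'\cap K=R\cap K$. The difference $R\setminus R'$ is tame, uses at most eight staircases, and is disjoint from $K$. It is solved with $Z=\emptyset$ by Lemma 7. The pair $(R',Z(I))$ is solved by induction, and Lemma 6 combines the two.

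The recursion terminates, since (b) decreases $N_h(I)$ at fixed height and finitely many applications of (c) lead to (a). Every cell is described by two walls and one lid, so the constants do not grow with the depth.

For the initial cell, $Y(R)=S$ and $\mathcal E(R)=\mathcal E$. By Observation 1, $\mathcal E$ is derivable for $(S,S)$. □

## 6. Minimizing the Sum of Powers of Diameters

The factor $\lambda$ enters only through the number of halvings in Lemma 10. For powers below one, a constant number suffices.

THEOREM 2. *Fix $0<\kappa<1$. On a real RAM that evaluates $x^\kappa$ at unit cost, a partition of a planar point set into at most $k$ clusters minimizing $\sum_E\mathrm{DIA}(E)^\kappa$ can be found in time $(n\log\log\Delta)^{O(1)}$. The exponent depends only on $\kappa$.*

PROOF. The function $x^\kappa$ is admissible, and scaling does not change the best partition. In the setting of Section 5, let $s_1\ge s_2\ge\cdots$ be the diameters of the $z$-low satellites, padded with zeros. Their union with $K$ has diameter at most $1+32z+s_1+s_2$. Since $s_i\le1$, Lemma 1 gives
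$$1+\sum_is_i^\kappa\le(1+32z+s_1+s_2)^\kappa\le1+32z+\kappa\sum_is_i^\kappa.$$
It follows that
$$\sum_is_i\le\Big(\sum_is_i^\kappa\Big)^{1/\kappa}\le\Big(\frac{32z}{1-\kappa}\Big)^{1/\kappa}.$$
Every load is therefore at most $(32/(1-\kappa))^{1/\kappa}\sum_jz_j^{1/\kappa-1}$, which is bounded in terms of $\kappa$ alone. We may thus replace $\lambda$ by a constant throughout Sections 3 and 5. The running time becomes $(nL)^{O(1)}$. □

## 7. Concluding Remarks

We have shown that PLANAR-CMSD with variable $k$ can be solved exactly on a real RAM, with an exponent that is triply logarithmic in the spread. For distances rounded up to integers, this excludes the NP-hardness contemplated in [8], unless NP has algorithms running in time $N^{O(\log\log N)}$.

Whether the problem can be solved in polynomial time remains open. In our algorithm, the only superpolynomial contribution comes from describing the $O(\lambda)$ stages of the first phase of Lemma 10 and the satellites that cross them. An encoding of this information with $O(\log n+\log\log\Delta)$ bits, decodable in polynomial time, would give a running time polynomial in $n$ and $\log\Delta$. We have not tried to reduce the constants in the exponent, which are very large.

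## References

[1] M. Abrahamsen, S. de Berg, L. Meijer, A. Nusser and L. Theocharous, Clustering with Few Disks to Minimize the Sum of Radii. *Proc. Symposium on Computational Geometry*, 2024. arXiv:2312.08803.

[2] S. Banerjee, Y. Bartal, L.-A. Gottlieb and A. Hovav, Improved Fixed-Parameter Bounds for Min-Sum-Radii and Diameters $k$-Clustering and Their Fair Variants. *Proc. AAAI*, 2025. arXiv:2501.17708.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[4] B. Behsaz and M. R. Salavatipour, On Minimum Sum of Radii and Diameters Clustering. *Algorithmica*, Vol. 73, 2015, pp. 143–165.

[5] V. Capoyleas, G. Rote and G. Woeginger, Geometric Clusterings. *J. Algorithms*, Vol. 12, 1991, pp. 341–356.

[6] M. Charikar and R. Panigrahy, Clustering to Minimize the Sum of Cluster Diameters. *J. Computer and System Sciences*, Vol. 68, 2004, pp. 417–441.

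[7] B. N. Clark, C. J. Colbourn and D. S. Johnson, Unit Disk Graphs. *Discrete Mathematics*, Vol. 86, 1990, pp. 165–177.

[8] S. Doddi, M. V. Marathe, S. S. Ravi, D. S. Taylor and P. Widmayer, Approximation Algorithms for Clustering to Minimize the Sum of Diameters. *Nordic J. Computing*, Vol. 7, 2000, pp. 185–203.

[9] H. G. Eggleston, *Convexity*, Cambridge University Press, 1958.

[10] G. D. da Fonseca and Y. Gerard, Faster Sum-of-Radii Clustering with Few Balls. arXiv:2612.01186, 2026.

[11] M. Gibson, G. Kanade, E. Krohn, I. A. Pirwani and K. Varadarajan, On Clustering to Minimize the Sum of Radii. *SIAM J. Computing*, Vol. 41, 2012, pp. 47–60.

[12] F. Grandoni, A. Gupta and J. Yadav, FPT Approximation Schemes for Min-Sum Radii and Min-Sum Diameters Clustering. arXiv:2605.10895, 2026.

[13] F. Grandoni, A. Gupta and J. Yadav, A PTAS for the Minimum Sum of Radii Problem. arXiv:2612.20647, 2026.

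[14] P. Hansen and B. Jaumard, Minimum Sum of Diameters Clustering. *Journal of Classification*, Vol. 4, 1987, pp. 215–226.

[15] J. Hershberger, Minimizing the Sum of Diameters Efficiently. *Computational Geometry*, Vol. 2, 1992, pp. 111–118.

[16] N. Linial, M. Luby, M. Saks and D. Zuckerman, Efficient Construction of a Small Hitting Set for Combinatorial Rectangles in High Dimension. *Combinatorica*, Vol. 17, 1997, pp. 215–234.

[17] C. L. Monma and S. Suri, Partitioning Points and Graphs to Minimize the Maximum or the Sum of Diameters. *Proc. 6th International Conference on Theory and Applications of Graphs*, Wiley, 1991, pp. 899–912.
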